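\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Exact stationary waiting times in the Barab\'asi model with any number of tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Barab\'asi model explains bursts in human activity by a list of $L$ tasks, served by priority with probability $p$ and at random otherwise. Its stationary waiting time distribution was obtained for $L=2$ by V\'azquez [Phys. Rev. Lett. {\bf 95}, 248701 (2005)]. We obtain it for every $L\ge2$ and $0<p<1$, as a single integral over the zeros of a Krawtchouk polynomial. At fixed $L$ and $p$ the tail is $\tau^{-1/(L-1)}$ times an exponential. We also derive the scaling function for $p\to1$ at fixed $L$, and a formula for long lists with relative error $O(L^{-1/6}\ln L)$, uniformly in $0<p<1$ and $\tau\ge2$. For $L\to\infty$ and $p\ge1/2$ we prove that the power law exponent is $1$ when $(1-p)\tau\ll1$ and $3/2$ when $1\ll(1-p)\tau\ll L^{2/3}$, and that a plateau separates the second power law from the exponential cutoff.
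\end{abstract}


\maketitle

People answer most messages quickly and leave a few unanswered for a very long time. The resulting waiting time distributions have been fitted by power laws $P_\tau\sim\tau^{-\alpha}$, with $\alpha$ close to $1$ for emails and to $3/2$ for letters \cite{barabasi,group}. Barab\'asi proposed that such tails arise because tasks compete for execution according to their priorities \cite{barabasi}. The exponent $1$ is usually associated with lists of fixed length, and the exponent $3/2$ with lists whose length fluctuates \cite{group,gl}.

The model with fixed length $L$ is well understood when $L=2$. V\'azquez calculated the stationary waiting time distribution and found a $1/\tau$ law with an exponential cutoff \cite{vazquez}. Gabrielli and Caldarelli solved the transient of the extremal dynamics \cite{gc}. Komj\'athy, Simon and V\'ag\'o studied more general selection rules. They also proved that the original model is ergodic, with mean waiting time $L$, for every $L$ and $p<1$ \cite{ksv}.

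Less is known about longer lists. The closest earlier work is that of Anteneodo \cite{anteneodo}. She found the stationary number of tasks above a given priority, and from it $P_1$ and $P_2$. For larger $\tau$ she used an approximation, which gives $\tau^{-1}e^{-\tau/\tau_0}$ as $p\to1$ but misses the exponent $3/2$ seen in her simulations of long lists. She derived that exponent for avalanche durations and left the exact waiting time distribution open. Recently V\'azquez noted, for a variant with finitely many priority levels, that $P_\tau$ can be computed for any $L$ from a birth and death chain for the rank of one task \cite{atoms}. The closed form given there is again for $L=2$.

Here we solve the stationary problem for all $L\ge2$ and $0<p<1$. We start from the rank chain, as in \cite{atoms}, and diagonalize it by the method of Karlin and McGregor \cite{km}. The key point is that its spectral weights can be expressed through the derivatives of its eigenvalues with respect to the priority. The average over priorities then becomes a change of variables, and gives the exact distribution (\ref{exact}). We deduce the tail (\ref{tail}) and the scaling function (\ref{scaling}). Finally, we prove the formula (\ref{uniform}) for long lists, which holds uniformly in $p$ and $\tau\ge2$ and contains both exponents.

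{\it Barab\'asi model:} A step begins with $L-1$ old tasks. One new task is added, and then one of the $L$ tasks is executed and removed. With probability $p$ this is the task of highest priority, and otherwise it is chosen uniformly. Priorities are independent with a common continuous distribution. Only their order matters, so we take them uniform on $(0,1)$. A task executed in the step of its arrival has waiting time $\tau=1$.

We assume $0<p<1$ throughout, and write $u=1-x$ for a priority $x$. Let
\begin{equation}
\begin{gathered}
n=L-1,\qquad \gamma=\frac{1-p}{L},\qquad a=\frac p\gamma,\\
A=a+n=\frac{1-\gamma}{\gamma},\quad M=A-1,\quad \theta=\frac nA .
\end{gathered}
\end{equation}
Thus $\gamma\le1/A\le2\gamma$, $1-\theta=p/(1-\gamma)$ and $\theta=(1-p)[1+O(1/L)]$. For real $z$ we set $[z]_j=z(z-1)\cdots(z-j+1)$ and $\binom zj=[z]_j/j!$.

With probability $\gamma^n$ the random rule removes the oldest task $n$ times in a row, which erases the initial condition. Hence there is a unique stationary state \cite{ksv}. By $P_\tau$ we mean the waiting time distribution of a task added in this state.

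We first recall the priority distribution. The number $k$ of old tasks below $x$ increases by one with probability $x[1-\gamma(k+1)]=\gamma x(A-k)$ if $k<n$. It decreases by one with probability $\gamma uk$. Detailed balance gives, for $0\le k\le n$,
\begin{equation}
\pi_k(x)=\frac1{Z(x)}\binom Ak x^ku^{A-k},
\label{pi}
\end{equation}
where $Z(x)=\sum_{k=0}^n\binom Akx^ku^{A-k}$. This is the Engset distribution of telephone traffic theory, and it is equivalent to the result of \cite{anteneodo}. The highest of the $L$ priorities has the distribution function
\begin{equation}
F(x)=x\,\pi_n(x),
\end{equation}
which is rational in $x$. Clearly $P_1=\gamma+p\int_0^1\pi_n(x)\,dx$.

{\it Waiting time distribution:} Tag a new task of priority $x$. At each step the random rule picks it with probability $\gamma$, whatever the state of the list. Conditioned on this not happening, the highest priority is selected with probability $a/A$, and each untagged task is picked at random with probability $1/A$. Let $T$ be the waiting time under this conditioned dynamics. Put $G_t(x)=\Pr(T>t)$ and $h_t(x)=\Pr(T=t)$, and let $G_t$ and $h_t$ be their integrals over $0<x<1$. The original waiting time exceeds $t$ with probability $(1-\gamma)^tG_t$, so
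\begin{equation}
P_\tau=(1-\gamma)^{\tau-1}\,(h_\tau+\gamma G_\tau).
\label{split}
\end{equation}

While the tagged task waits, let $k\in\{0,\dots,n-1\}$ be the number of tasks below it at the end of a step. This number increases with probability $x(M-k)/A$ and decreases with probability $uk/A$. For $k=n-1$ the first expression equals $xa/A$, the probability that the tagged task is executed. The transition matrix is therefore $1-H/A$, where
\begin{equation}
(Hf)_k=x(M-k)(f_k-f_{k+1})+uk(f_k-f_{k-1})
\end{equation}
with $f_n=0$. The matrix $H$ is self-adjoint for the product
\[
(f,f')=\sum_{k=0}^{n-1}\mu_kf_kf'_k,\qquad \mu_k=\binom Mkx^ku^{M-k}.
\]

The probability of surviving the first step and being in state $k$ is
\[
\pi_k\frac{A-k}{A}+\pi_{k+1}\frac{k+1}{A}=\frac{u\mu_k}{Z}+\frac{x\mu_k}{Z}=\frac{\mu_k}{Z}.
\]
Writing ${\bf 1}$ for the vector of ones, we get for $t\ge1$
\begin{equation}
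G_t(x)=Z^{-1}\big({\bf 1},(1-H/A)^{t-1}{\bf 1}\big).
\label{quad}
\end{equation}
Only the last component of $H{\bf 1}$ is nonzero, and
\begin{equation}
(H{\bf 1},f)=\kappa f_{n-1},\qquad \kappa=xa\mu_{n-1}=a\theta\pi_nZ.
\label{flux}
\end{equation}
Set $\sigma^2=\theta(1-\theta)$, and let $B_m(x)$ be the probability of surviving $m$ steps from the state $n-1$. Then $h_1(x)=(1-\theta)\pi_n(x)$, and by (\ref{quad}) and (\ref{flux})
\begin{equation}
h_t(x)=\sigma^2\pi_n(x)B_{t-2}(x),\qquad t\ge2.
\label{hB}
\end{equation}

To diagonalize $H$ we use the Krawtchouk polynomials
\begin{equation}
K_k(s,x)=\sum_{j=0}^k(-1)^j\binom kj\frac{[s]_j}{[M]_j\,x^j},\quad 0\le k\le n.
\label{K}
\end{equation}
For $k<n$ they satisfy \cite{kls}
\begin{equation}
sK_k=x(M-k)(K_k-K_{k+1})+uk(K_k-K_{k-1}).
\label{rec}
\end{equation}
This recurrence is usually stated for integer $M$. It is an identity between rational functions of $M$, so it holds for all real $M>n-1$. Comparing coefficients in (\ref{K}) also gives
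\begin{equation}
x\,\partial_xK_n=n(K_{n-1}-K_n).
\label{dx}
\end{equation}

By (\ref{rec}), the vector $v=(K_0,\dots,K_{n-1})$ obeys
\begin{equation}
(Hv)_k=sv_k+xaK_n\,\delta_{k,n-1}.
\label{Hv}
\end{equation}
An eigenvector of $H$ is determined by its first component. Hence $H$ has $n$ simple eigenvalues $s_0(x)<\dots<s_{n-1}(x)$, which are the zeros of $K_n(\cdot,x)$, and $v$ is the corresponding eigenvector. Differentiate (\ref{Hv}) in $s$ and take the product with $v$ at $s=s_i$. This gives the Christoffel--Darboux identity $(v,v)=-\kappa K_{n-1}\partial_sK_n$. Together with (\ref{dx}) it yields
\begin{equation}
s_i'(x)=-\frac{\partial_xK_n}{\partial_sK_n}=\frac{n\kappa K_{n-1}^2}{x\,(v,v)}>0.
\end{equation}

On the other hand, (\ref{flux}) gives $s_i({\bf 1},v)=\kappa K_{n-1}$. The weight of $s_i$ in (\ref{quad}) is thus
\[
\frac{({\bf 1},v)^2}{Z\,(v,v)}=\frac{\kappa x}{nZ}\frac{s_i'}{s_i^2}=(1-\theta)F(x)\frac{s_i'}{s_i^2},
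\]
and for $t\ge1$
\begin{equation}
G_t(x)=(1-\theta)F(x)\sum_{i=0}^{n-1}\frac{s_i'}{s_i^2}\Big(1-\frac{s_i}{A}\Big)^{t-1}.
\label{spec}
\end{equation}

At $x=0$ and $x=1$ the matrix $H$ is triangular, with diagonal entries $k$ and $M-k$ respectively. So $s_i$ increases from $i$ to $a+i\le M$ as $x$ goes from $0$ to $1$. We integrate (\ref{spec}) over $x$, taking $s=s_i(x)$ as the variable in the $i$th term. Substituting in (\ref{split}) we obtain, for all $L\ge2$, $0<p<1$ and $\tau\ge2$,
\begin{equation}
\begin{gathered}
P_\tau=p\gamma\int_0^M ds\,\frac{1+s}{s^2}\,g(s)\,[1-\gamma(1+s)]^{\tau-2},\\
g(s)=\sum_{0<x<1:\ K_n(s,x)=0}F(x).
\end{gathered}
\label{exact}
\end{equation}
The sum runs over at most $L-1$ roots of an explicit polynomial, and does not depend on $\tau$.

For $L=2$ the only root is $x=s/a$, and $(1+s)g(s)/s^2=A/a^2$ is constant. Then (\ref{exact}) becomes
\[
P_\tau=\frac{1-p^2}{4p(\tau-1)}\Big[\Big(\frac{1+p}2\Big)^{\tau-1}-\Big(\frac{1-p}2\Big)^{\tau-1}\Big],
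\]
which is the result of \cite{vazquez}. For $L=3$ the roots are $x=[s\pm\sqrt{s(M-s)/(M-1)}]/M$.

{\it Limiting cases:} First let $\tau\to\infty$ with $L$ and $p$ fixed. Since $g\le n$, the integral (\ref{exact}) is dominated by small $s$. There only the branch $s_0$ contributes, and its root $x$ tends to zero with $s$. For $j\ge1$ we have $(-1)^j[s]_j\sim-(j-1)!\,s$, so the equation $K_n=0$ balances the terms $j=0$ and $j=n$ of (\ref{K}). Hence $s\sim n\binom Mnx^n$. Also $F(x)\sim\binom Anx^{n+1}$ and $a\binom An=A\binom Mn$, so $p\,g(s)\sim(1-\gamma)sx/n$. Laplace's method now gives
\begin{equation}
P_\tau\sim\gamma(1-\gamma)^{\tau-1}\,\Gamma\Big(1+\frac1n\Big)\Big[\theta\binom Mn\tau\Big]^{-1/n}.
\label{tail}
\end{equation}
This confirms the cutoff $\tau_0=-1/\ln(1-\gamma)$ of \cite{anteneodo}. The power in front of the exponential, however, is $\tau^{-1/(L-1)}$, which is $1/\tau$ only for two tasks.

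Next let $p\to1$ with $L$ fixed, and put $x=\gamma y$. Then $K_k$ tends to the Charlier polynomial
\[
\hat K_k(s,y)=\sum_{j=0}^k(-1)^j\binom kj[s]_j\,y^{-j}.
\]
The positive zeros of $\hat K_n(s,\cdot)$ are simple. Indeed, by the limit of (\ref{dx}) a double zero would be a zero of $\hat K_{n-1}$, and by the limit of (\ref{rec}) also of $\hat K_0=1$. Each positive zero is therefore the limit of exactly one root of $y^nK_n$, and that root is real. Any other positive root tends to $y=0$, where $F/\gamma$ vanishes. So $g(s)/\gamma$ converges to
\[
\hat g(s)=\sum_{y>0:\ \hat K_n(s,y)=0}\ \frac{y^{n+1}/n!}{\sum_{k=0}^ny^k/k!}.
\]

To pass to the limit in (\ref{exact}), recall that the roots of a polynomial $y^n+\sum_jc_jy^{n-j}$ have modulus at most $2\max_j|c_j|^{1/j}$. As $\gamma^j[M]_j\ge p^j$, for $p\ge1/2$ our roots obey $y\le C_L(s+s^{1/n})$. Here $C_L$ denotes constants depending only on $L$. From (\ref{pi}), $F(\gamma y)\le\gamma y\min\{1,(2y)^n\}$. Thus $g(s)/\gamma\le C_L\min\{s,s^{1+1/n}\}$, and dominated convergence applies. When $p\to1$ and $\gamma\tau\to z\in(0,\infty)$ we obtain
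\begin{equation}
\frac{P_\tau}{\gamma^2}\to\Phi_L(z)=\int_0^\infty ds\,\frac{1+s}{s^2}\,\hat g(s)\,e^{-(1+s)z}.
\label{scaling}
\end{equation}
For two tasks $\Phi_2(z)=e^{-z}/z$.

{\it Comparison with a random walk:} We now derive estimates that are uniform in the parameters. From here on all constants are absolute, including those in $O(\cdot)$. We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ when this holds in both directions. Set
\[
\Delta=x-\theta,\qquad \delta=\frac{\sigma}{\sqrt A}=\theta\sqrt{\frac{1-\theta}{n}},\qquad \bar t=t+\frac1{1-\theta}.
\]

Let $J=n-k$, with $k$ distributed as in (\ref{pi}). Sum the relations $x(A-k)\pi_k=u(k+1)\pi_{k+1}$ over $k<n$, first with weight $1$ and then with weight $n-k$. This gives
\[
aF=A\Delta+\langle J\rangle,\qquad \langle J^2\rangle+A\Delta\langle J\rangle=u(n-\langle J\rangle).
\]
For $x>\theta$ the second identity shows that $\eta=\langle J\rangle/A$ satisfies $\eta(\eta+\Delta)\le\delta^2$. Hence, for $x>\theta$,
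\begin{equation}
(1-\theta)\pi_n=\frac{\Delta+\eta}{x},\qquad 0\le\eta\le\min\Big\{\delta,\frac{\delta^2}{\Delta}\Big\}.
\label{eta}
\end{equation}
In particular $G_1(x)\le\min\{1,\theta/x\}$ for all $x$.

Biased random walks were used for priority queues in \cite{gl}, and as an approximation for avalanches in \cite{anteneodo}. We need to control the error of such an approximation. The rank $V=n-k$ of the tagged task goes up with probability $u(\theta-V/A)$ and down with probability $x[1-\theta+(V-1)/A]$. Start it at $V_0=1$ and stop it at the time $S$ when it reaches $0$, so that $B_m=\Pr(S>m)$. Let $W$ be the walk from $W_0=1$ that goes up with probability $u\theta$ and down with probability $x(1-\theta)$. Let $b_m(x)$ be the probability that $W$ stays positive for $m$ steps.

Until time $S$ we couple the two as follows. With probability $uV/A$ the walk goes up and $V$ stays. With probability $x(V-1)/A$ the walk stays and $V$ goes down. Otherwise they make the same move. This is possible because $V/A\le\theta$. The difference $W-V$ never decreases, so $B_m\le b_m$. At each step it grows by one with probability at most $V/A$.

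Suppose $x>\theta$. Before time $S$ the drift of $V$ is at most $-\Delta$, so $\langle V_i\rangle\le1$ and
\begin{equation}
\sum_{m\ge0}B_m=\langle S\rangle\le\frac1\Delta .
\label{meanS}
\end{equation}
Before time $S$ the drift of $V(V+1)$ is at most $2u\theta-2\Delta V$. Summing over time gives
\[
\sum_{i\ge0}\langle V_i\rangle\le\frac{1+u\theta\langle S\rangle}{\Delta}\le\frac{x(1-\theta)}{\Delta^2}.
\]
The mean of $W_S\,1_{S\le m}$ is at most $A^{-1}\sum_{i<m}\langle V_i\rangle$. After time $S$ the walk needs $W_S/\Delta$ further steps on average to reach $0$. Markov's inequality therefore gives, for every integer $\ell\ge0$,
\begin{equation}
b_{m+\ell}-B_m\le\frac{\min\{m,\ x(1-\theta)/\Delta^2\}}{A\Delta(\ell+1)}.
\label{couple}
\end{equation}

These bounds already determine the behavior at short times. The displacement $W_m-1$ is distributed as $X_m-Y_m$, where $X_m$ and $Y_m$ are independent binomial variables with $m$ trials and success probabilities $\theta$ and $x$. Averaged over $x$, the variable $Y_m$ is uniform on $\{0,\dots,m\}$. Since $b_m\le\Pr(Y_m\le X_m)$, we get $\int_0^1b_m\,dx\le(1+\theta m)/(m+1)$. For a lower bound assume $r=\sqrt{\theta t}\le1$, keep only $x\ge\theta/r$ in (\ref{hB}), and use (\ref{eta}) and $B_m\ge u^m$. For $t\ge2$ the two bounds give
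\[
(1-r)^2\le(t-1)h_t/\theta\le1+r^2 .
\]
Summing the lower bound and using $G_1\le\theta(1-\ln\theta)$, we find $G_t\le\theta[C-\ln(\theta t)]$. As $\gamma\le\theta$, Eq.~(\ref{split}) yields, for all $L\ge2$ and $2\le\tau\le1/\theta$,
\begin{equation}
P_\tau=\frac{\theta}{\tau-1}\Big[1+O\big(\sqrt{\theta\tau}\big)\Big].
\label{short}
\end{equation}

For general $t\ge2$ we shall compare $h_t$ with
\begin{equation}
\Pi_t=\theta\int_\theta^1\Big(1-\frac\theta x\Big)b_{t-2}(x)\,dx .
\label{Pidef}
\end{equation}
This integral can be evaluated. The hitting time theorem \cite{hk} applies to a walk started at $1$ with independent, identically distributed integer steps $\ge-1$. It states that $b_{m-1}-b_m=\Pr(W_m=0)/m$. Let $X'$ be an independent copy of $X$. We use the elementary identities
\begin{gather*}
\int_\theta^1\Pr(Y_m=j)\,dx=\frac{\Pr(X'_{m+1}\le j)}{m+1}\quad(0\le j\le m),\\
\frac{\Pr(Y_m=k+1)}{x}=\frac{m\Pr(Y_{m-1}=k)}{k+1},
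\end{gather*}
and the analogue of the second one for $X_{m+1}$. They give
\begin{multline*}
\frac{m(m+1)}{\theta}(\Pi_{m+1}-\Pi_{m+2})\\
=\sum_{k=0}^{m-1}\Big[\Pr(X_m=k)\Pr(X'_{m+1}\le k+1)\\
-\Pr(X_{m+1}=k+1)\Pr(X'_m\le k)\Big].
\end{multline*}

With $N=X_{m+1}-X'_m$, the right side equals $\Pr(N\le1)-\Pr(N\ge1)-(1-\theta)\theta^m$. Condition on the last trial of $X_{m+1}$ and use the symmetry of $X_m-X'_m$. The first two terms then reduce to $(1-\theta)w_m$, where $w_m=\Pr(X_m-X'_m\in\{0,1\})$. Since $\Pi_t\to0$ as $t\to\infty$, summation and Fourier inversion give
\begin{equation}
\begin{gathered}
\Pi_t=\sigma^2\sum_{m\ge t-1}\frac{w_m-\theta^m}{m(m+1)},\\
w_m=\frac1\pi\int_0^\pi(1+\cos\omega)\Big(1-4\sigma^2\sin^2\frac\omega2\Big)^md\omega .
\end{gathered}
\label{Pi}
\end{equation}
As $\sigma^2\le1/4$, the integral shows that $w_m\asymp(1+\sigma^2m)^{-1/2}$. It also shows that $w_m\sim(\pi\sigma^2m)^{-1/2}$ whenever $\sigma^2m\to\infty$.

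We need two consequences of (\ref{Pi}). The first is
\begin{equation}
0\le\Pi_t-\Pi_{t+1}\lesssim\sigma\bar t^{\,-5/2},\qquad \Pi_t\lesssim\sigma\bar t^{\,-3/2}.
\label{Piup}
\end{equation}
For $t\ge1/(1-\theta)$ the bound on the difference follows from the bound on $w_m$. For smaller $t$ we use $b_{m-1}-b_m\le x(1-\theta)$ in (\ref{Pidef}), which bounds the difference by $\theta(1-\theta)^3/2$. Summation gives the bound on $\Pi_t$.

The second consequence is
\begin{equation}
\delta/\bar t\lesssim n^{-1/6}(\Pi_t+\gamma\theta).
\label{key}
\end{equation}
To prove it, note that $\theta^m\le e^{-(1-\theta)m}\le w_m/2$ for $m\ge C\bar t$, if $C$ is large enough. The terms of (\ref{Pi}) are nonnegative, so $\Pi_t\gtrsim\sigma^2/(\bar t\sqrt{1+\sigma^2\bar t})$. If $\sigma^2\bar t<1/2$, then $\theta<1/2$ and $\Pi_t\gtrsim\theta/\bar t\ge\sqrt n\,\delta/\bar t$. Otherwise $\Pi_t\gtrsim\sigma\bar t^{\,-3/2}$, and
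\[
\Pi_t+\gamma\theta\gtrsim\Pi_t^{2/3}(\theta/A)^{1/3}\gtrsim(\delta^2\theta)^{1/3}/\bar t\ge n^{1/6}\delta/\bar t .
\]

{\it Long lists:} Let $L\ge3$, $t\ge2$ and $\lambda=\ln L$. We split $h_t=h_t^++h_t^-$ and $G_t=G_t^++G_t^-$ into the contributions of $x>\theta$ and $x<\theta$. We shall see that $h_t^+$ and $G_t^-$ are the main terms in (\ref{split}). By (\ref{hB}), $h_t(x)$ is nonincreasing in $t\ge1$, so
\begin{equation}
h_t(x)\le\min\{1/t,\ 1-\theta\}\le2/\bar t .
\label{triv}
\end{equation}

We begin with the high priorities. By (\ref{hB}) and (\ref{eta}),
\begin{equation}
\frac{\theta\Delta}{x}B_{t-2}\le h_t(x)\le\frac{\theta\Delta}{x}b_{t-2}+\eta B_{t-2}.
\label{sand}
\end{equation}
By (\ref{triv}), the interval $0<\Delta<\delta$ contributes at most $2\delta/\bar t$ to $h_t^+$. By (\ref{meanS}), $B_{t-2}\le\min\{1,1/[\Delta(t-1)]\}$. The integral of $\eta B_{t-2}$ over $\Delta>\delta$ is therefore at most $\delta\min\{1-\theta,1/(t-1)\}\lesssim\delta/\bar t$. In the other direction, (\ref{couple}) and $\int_0^\infty\min\{t,\sigma^2/\Delta^2\}\,d\Delta=2\sigma\sqrt t$ give
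\[
h_t^+\ge\Pi_{t+\ell}-\frac{2\sigma\sqrt t}{A(\ell+1)} .
\]
Taking $\ell=\lfloor\bar t^{\,3/2}/\sqrt A\rfloor$ and using (\ref{Piup}), we conclude that
\begin{equation}
|h_t^+-\Pi_t|\lesssim\delta/\bar t .
\label{hplus}
\end{equation}

To bound $G_t^+$, use $G_t(x)\le1$ for $\Delta<\delta$. For $\Delta>\delta$, sum the upper bound in (\ref{sand}) over all times after $t$. By (\ref{eta}), (\ref{meanS}) and (\ref{Piup}), for every $t\ge1$,
\begin{equation}
G_t^+\lesssim\sigma/\sqrt{\bar t}+\delta .
\label{Gplus}
\end{equation}

The low priorities are governed by the function
\begin{equation}
\phi(x)=\Big(\frac x\theta\Big)^n\Big(\frac{1-x}{1-\theta}\Big)^a ,
\end{equation}
which increases from $0$ to $1$ on $[0,\theta]$. Define $\xi_t\in(0,\theta)$ by
\begin{equation}
\phi(\xi_t)=\frac1{1+\zeta},\qquad \zeta=\sigma^2t .
\label{xi}
\end{equation}
On $(0,\theta]$ we have $(\ln\phi)'=A(\theta-x)/(xu)\ge n(1/x-1/\theta)$. Hence, for $x\le\theta$ and $0<r\le1$,
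\begin{equation}
\frac{\phi(rx)}{\phi(x)}\le(re^{1-r})^n\le e^{-n(1-r)^2/2}.
\label{ratio}
\end{equation}
In particular,
\begin{equation}
\theta\le e\,(1+\zeta)^{1/n}\xi_t .
\label{xilow}
\end{equation}

The derivative of $Z$ telescopes to $-a\binom Anx^nu^{a-1}<0$. For $x\le\theta$ this gives $1\ge Z(x)\ge Z(\theta)\ge\beta$, where $\beta=\binom An\theta^n(1-\theta)^a$. Stirling's estimate $\Gamma(1+z)\asymp\sqrt{1+z}\,(z/e)^z$, valid for $z\ge0$, shows that $\beta\gtrsim n^{-1/2}$. Since $\pi_n=\beta\phi/Z$,
\begin{equation}
n^{-1/2}\phi(x)\lesssim\pi_n(x)\le\phi(x),\qquad x\le\theta .
\label{piphi}
\end{equation}

We can now bound $h_t^-$. Integrating $(\ln\phi)'$ from $x$ to $\theta$ gives
\[
-\ln\phi(x)\ge\frac{A\Delta^2}{2\theta u}=\frac{\Delta^2}{2(\delta^2+\theta|\Delta|/A)} .
\]
If $|\Delta|\ge4\lambda(\delta+\theta/A)$, then $\phi\le L^{-2}$, and so $h_t(x)\le\theta/L^2$ by (\ref{hB}) and (\ref{piphi}). For the remaining $x<\theta$ we use (\ref{triv}). Moreover, $\theta/A\le\delta$ if $n(1-\theta)\ge1$, and $1/\bar t\le1/n$ otherwise. Therefore
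\begin{equation}
h_t^-\lesssim\lambda\,(\delta/\bar t+\gamma\theta/n).
\label{hminus}
\end{equation}

To estimate $G_t^-$ we need a lower bound on $s_0$. Keeping one term of (\ref{spec}) at $t=1$ gives
\[
(1-\theta)\frac{s_0'(y)}{s_0(y)^2}\le\frac{\min\{1,\theta/y\}}{y\,\pi_n(y)} .
\]
For $y\ge\theta$ the probabilities (\ref{pi}) increase with $k$, so $\pi_n(y)\ge1/L$. We integrate from $x\le\theta$ to $1$, using (\ref{piphi}) and $s_0(1)=a$:
\[
\frac{1-\theta}{s_0(x)}\lesssim\frac1A+L+\sqrt n\int_x^\theta\frac{dy}{y\,\phi(y)} .
\]
By (\ref{ratio}) with $r=x/y$, the last integral is at most $e/\phi(x)$. Thus
\begin{equation}
s_0(x)/A\gtrsim\sigma^2\phi(x)/n^2,\qquad x\le\theta .
\label{gap}
\end{equation}
All terms of (\ref{spec}) are positive, so for every $x$ and $t\ge t'\ge1$
\begin{equation}
G_t(x)\le G_{t'}(x)\,e^{-(t-t')s_0(x)/A}.
\label{decay}
\end{equation}

For $x\le\theta$ we now have
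\[
1-G_t(x)\le\frac{\phi(x)}{\phi(\xi_t)},\qquad G_t(x)\lesssim\min\Big\{1,\frac{n^2\phi(\xi_t)}{\phi(x)}\Big\}.
\]
The first bound follows by summing $h_1(x),\dots,h_t(x)$ and using (\ref{piphi}). The second is trivial for $\zeta\le1$, and follows from (\ref{gap}) and (\ref{decay}) with $t'=1$ for $\zeta>1$. Apply the first at $x=r\xi_t$ and the second at $x=\xi_t/r$. By (\ref{ratio}),
\begin{equation}
\frac{|G_t^--\xi_t|}{\xi_t}\lesssim\int_0^1\min\{1,n^2(re^{1-r})^n\}\frac{dr}{r^2}\lesssim\sqrt{\frac\lambda n}.
\label{Gminus}
\end{equation}
In the last step the integrand is at most $e^2n^2e^{-(n-2)/8}$ for $r\le1/2$, and the Gaussian bound in (\ref{ratio}) handles $r\ge1/2$.

It remains to add up the error
\[
E=|h_t-\Pi_t|+\gamma|G_t-\xi_t| .
\]
Suppose first that $\zeta\le n^3$. Then $\theta\asymp\xi_t$ by (\ref{xilow}). We combine (\ref{hplus}), (\ref{Gplus}), (\ref{hminus}) and (\ref{Gminus}), using $\gamma\sigma/\sqrt{\bar t}\le\delta/\bar t+\delta/A$ and $\delta\le\theta/\sqrt n$. With (\ref{key}) this gives
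\[
E\lesssim\lambda\Big(\frac\delta{\bar t}+\frac{\gamma\theta}{\sqrt n}\Big)\lesssim\lambda n^{-1/6}(\Pi_t+\gamma\xi_t).
\]

Suppose now that $\zeta>n^3$. By (\ref{Piup}), (\ref{triv}), (\ref{hplus}) and (\ref{xilow}),
\[
h_t+\Pi_t\lesssim\frac\theta t\le\frac{n\theta}{A\zeta}\lesssim\gamma\xi_t\,n\,\zeta^{1/n-1}\lesssim\frac{\gamma\xi_t}{n^2}.
\]
For $x>\theta$ we have $s_0(x)\ge s_0(\theta)$. Equations (\ref{Gplus}), (\ref{gap}) and (\ref{decay}) with $t'=\lceil t/2\rceil$ then give, for an absolute $c>0$,
\[
G_t^+\lesssim\frac{\theta}{\sqrt n}\,e^{-c\zeta/n^2}\lesssim\frac{\xi_t}{\sqrt n}.
\]
The last step uses (\ref{xilow}) and $(1+\zeta)^{1/n}\le n^{2/n}(1+\zeta/n^2)$. Together with (\ref{Gminus}), these bounds give $E\lesssim\gamma\xi_t\sqrt{\lambda/n}$.

Inserting both cases in (\ref{split}), we obtain
\begin{equation}
P_\tau=(1-\gamma)^{\tau-1}\,(\Pi_\tau+\gamma\xi_\tau)\Big[1+O\Big(\frac{\ln L}{L^{1/6}}\Big)\Big].
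\label{uniform}
\end{equation}
Here $\Pi_\tau$ and $\xi_\tau$ are given by (\ref{Pi}) and (\ref{xi}), and one absolute constant serves for all $L\ge3$, $0<p<1$ and $\tau\ge2$. The first term describes tasks above the threshold $\theta$ that are executed by priority. The second describes tasks below $\xi_\tau$ that wait until the random rule picks them.

To interpret this result, let $L\to\infty$ and put $\epsilon=1-p\le1/2$, where $p$ may depend on $L$. When $\epsilon\tau\to\infty$, the asymptotics of $w_m$ give $\Pi_\tau\sim2\sigma/(3\sqrt\pi\,\tau^{3/2})$. By (\ref{ratio}), $(1-\xi_\tau/\theta)^2\le2\ln(1+\sigma^2\tau)/n$. Hence $\gamma\xi_\tau\sim\epsilon^2/L$ as long as $\ln(1+\epsilon\tau)\ll L$. From (\ref{short}) and (\ref{uniform}) we get
\begin{equation}
P_\tau\sim\begin{cases}
\epsilon/(\tau-1), & \epsilon\tau\ll1,\ \tau\ge2,\\[3pt]
\frac23\sqrt{p\epsilon/\pi}\;\tau^{-3/2}, & 1\ll\epsilon\tau\ll L^{2/3},\\[3pt]
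(\epsilon^2/L)\,e^{-\tau/\tau_0}, & L^{2/3}\ll\epsilon\tau\le e^{o(L)}.
\end{cases}
\label{regimes}
\end{equation}
The second line proves the exponent observed numerically in \cite{anteneodo}, and fixes its amplitude and range. This power law ends at $\tau\asymp L^{2/3}/\epsilon$, well before the cutoff $\tau_0\sim L/\epsilon$. Between these two times the distribution is flat.

The crossover between the two power laws is also explicit. Let $L\to\infty$ and $p\to1$ at any relative rate, with $\epsilon\tau\to z\in(0,\infty)$. Then $\gamma\xi_\tau=O(\epsilon^2/L)$ is negligible, and dominated convergence in (\ref{Pi}) gives
\begin{equation}
\frac{P_\tau}{\epsilon^2}\to\int_z^\infty\frac{dy}{y^2}\,e^{-2y}\,[I_0(2y)+I_1(2y)],
\end{equation}
where $I_0$ and $I_1$ are modified Bessel functions.

The exponents $1$ and $3/2$ thus belong to different time windows of the same model, and the exponent alone does not show whether a list has fixed or variable length. For a long list of fixed length, the ratio of the cutoff to the end of the $3/2$ regime grows as $L^{1/3}$, which could be tested on data. We do not claim that the error exponent $1/6$ in (\ref{uniform}) is optimal. Our results concern the stationary state with $p<1$, and we have not treated the approach to it, which was studied for two tasks in \cite{gc}.

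\begin{thebibliography}{11}

\bibitem{barabasi} A.-L. Barab\'asi, Nature {\bf 435}, 207 (2005).

\bibitem{group} A. V\'azquez, J. G. Oliveira, Z. Dezs\H{o}, K.-I. Goh, I. Kondor, and A.-L. Barab\'asi, Phys. Rev. E {\bf 73}, 036127 (2006).

\bibitem{gl} G. Grinstein and R. Linsker, Phys. Rev. Lett. {\bf 97}, 130201 (2006).

\bibitem{vazquez} A. V\'azquez, Phys. Rev. Lett. {\bf 95}, 248701 (2005).

\bibitem{gc} A. Gabrielli and G. Caldarelli, Phys. Rev. Lett. {\bf 98}, 208701 (2007).

\bibitem{ksv} J. Komj\'athy, K. Simon, and L. V\'ag\'o, {\it A generalization of Barab\'asi priority model of human dynamics}, arXiv:1210.6557.

\bibitem{anteneodo} C. Anteneodo, Phys. Rev. E {\bf 80}, 041131 (2009).

\bibitem{atoms} A. V\'azquez, {\it Priority queue of trapped atoms}, arXiv:2612.37166.

\bibitem{km} S. Karlin and J. McGregor, J. Appl. Probab. {\bf 2}, 352 (1965).

\bibitem{kls} R. Koekoek, P. A. Lesky, and R. F. Swarttouw, {\it Hypergeometric Orthogonal Polynomials and Their $q$-Analogues} (Springer, Berlin, 2010), Sec. 9.11.

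\bibitem{hk} R. van der Hofstad and M. Keane, Amer. Math. Monthly {\bf 115}, 753 (2008).

\end{thebibliography}

\end{document}
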